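# The Price of Selection: Tight Token Bounds for Multi-Step Evolutionary Compression Search

Claude

*Autonomous unpublished manuscript*

## Abstract

EvoPress (Sieberling et al., 2025) assigns compression levels to the layers of a language model by evolutionary search. Its efficiency rests on *multi-step selection*, which filters offspring on growing minibatches, but its convergence theorem assumes exact fitness values. We determine how much multi-step selection can save in the worst case. Our setting has two compression levels, a constant compression ratio, independent calibration tokens, and a fitness gain of at least $\Delta$ for each switch towards the optimum.

Let $N=k(n-k)$, where $k$ of $n$ layers are compressed. Under power-law noise of tail index $\alpha>2$, the best $r$-step selection by minibatch averages needs $\Theta(N^{1+1/(\alpha^r-1)})$ token evaluations. Under Gaussian noise of variance $H\Delta^2$, with $1\le H\le n^{O(1)}$, it needs $\Theta(HN\log^{(r)}N)$, where $\log^{(r)}$ is the $r$-fold logarithm. The constants do not depend on $r$. Both lower bounds hold on a linear function, for any population size and any bounded number of switches, even if the hyperparameters are retuned in each generation. Replacing averages by medians of means attains the Gaussian bound for all noise of the same variance. No $r$-step rule that treats the layers symmetrically does better.

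## 1 Introduction

**Table 1.** Optimal worst-case number of token evaluations for $k=\Theta(n)$, under the assumptions of Section 3. Each entry is tight up to a constant factor.

| Noise | Score | 1 step | 2 steps | 3 steps | Unlimited steps |
|---|---|---|---|---|---|
| Tail index 3 | Average | $n^3$ | $n^{9/4}$ | $n^{27/13}$ | $n^2$ |
| Gaussian | Average | $Hn^2\log n$ | $Hn^2\log^{(2)}n$ | $Hn^2\log^{(3)}n$ | $Hn^2$ |
| Finite variance | Best symmetric rule | $Hn^2\log n$ | $Hn^2\log^{(2)}n$ | $Hn^2\log^{(3)}n$ | $Hn^2$ |

Non-uniform compression distributes a size budget over the layers of a model. EvoPress does this with a $(1+\lambda)$ evolutionary algorithm whose mutation, the *level switch*, compresses one layer more and another less. Sieberling et al. (2025) prove that it optimizes linear functions in $O(N/\lambda)$ expected generations when $\lambda=O(n/\log n)$.

That theorem does not describe the cost of the search, which is paid in tokens. EvoPress scores all offspring on a small minibatch, keeps a few, and scores those on a larger one. The parent enters only in the last of two or three steps. Its authors report that this is essential for efficiency, while their analysis sets minibatch noise aside. It is therefore open what the extra steps achieve, and whether better tuning could achieve much more.

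**Contribution.** We answer both questions with matching bounds for every number of steps (Table 1). We assume two levels, $k=\Theta(n)$, independent tokens and a fitness margin.

Our main result is a lower bound under heavy tails. For every continuous centered noise law with a power tail of index $\alpha>2$, we give a linear instance on which $r$-step selection by averages costs $\Omega(N^{1+1/(\alpha^r-1)})$. The bound allows the population size, the batch sizes and the numbers of survivors to change during the run, even with knowledge of the distance to the optimum. A fixed schedule attains it. Each additional step thus saves a polynomial factor, but no constant number of steps recovers the $O(N)$ cost of exact evaluation.

Our second result concerns changes to the selection rule itself. We give an instance with Gaussian noise in which even the fitness on each single token is linear. On it, every $r$-step rule that treats the layers symmetrically costs $\Omega(HN\log^{(r)}N)$. Medians of means match this bound whenever the variance is at most $H\Delta^2$.

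Both upper bounds keep the $O(N/\lambda)$ generations of the original theorem, at $\lambda=\lfloor n/\ln n\rfloor$. They allow arbitrary dependence between candidates on the same token, and they cover non-linear functions with a margin.

## 2 Related Work

**Search under a Cardinality Constraint.** Neumann, Pourhassan and Witt (2020) prove a tight $\Theta(n^2)$ bound for randomized local search on linear functions under a uniform constraint. Sieberling et al. (2025) treat level switches with many offspring. Both analyses use exact evaluations.

**Noisy Evolutionary Search.** The closest result is due to Akimoto, Astete-Morales and Teytaud (2015). They show that resampling every evaluation costs at most a logarithmic factor under Gaussian noise, and roughly squares the runtime under finite variance. This corresponds to our upper bounds for $r=1$, in the second case as $\alpha\downarrow2$. Qian et al. (2018) construct noisy problems on which sampling with a fixed sample size fails. Robust scores are also established: Doerr and Sutton (2019) advocate medians, and Fackeldey and Schütte (2026) use medians of means for selection with noisy oracles. We know of no earlier runtime bound for evolutionary search that is tight in the number of selection steps.

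**Selection in Few Rounds.** Multi-step selection resembles successive halving (Karnin, Koren and Somekh, 2013). Agarwal, Agarwal, Assadi and Khanna (2017) show that finding the most biased of $m$ coins in $r$ rounds has overhead $\log^{(r)}m$. Our schedule for light tails follows theirs. Their lower bound does not apply here: the search has unboundedly many adaptive generations, and no single generation needs to succeed with constant probability.

The exponent $1+1/(2^r-1)$ is familiar from parallel maximum finding with exact comparisons, a problem that goes back to Valiant (1975). In our bound the base is the tail index of the noise, and the mechanism is different.

## 3 Method

Fix constants $\kappa>0$ and $s\in\mathbb N$. Let $n$ be large, let $\kappa n\le k\le n/2$, and put $N=k(n-k)$. The case $k>n/2$ is symmetric. We write $\log^{(r)}$ for the $r$-fold iterate of $u\mapsto\max\{1,\ln u\}$.

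**Fitness Environment.** A *configuration* is a string in $\{0,1\}^n$ with $k$ zeros. A *switch* exchanges a zero and a one, so each configuration has $N$ neighbors. We maximize a function $f$ with optimum $x^*$, and write $d(x)$ for the number of switches between $x$ and $x^*$.

We say that $f$ has *margin* $\Delta>0$ if every switch that lowers $d$ raises $f$ by at least $\Delta$. This includes every linear function whose sorted weights satisfy $w_{k+1}-w_k\ge\Delta$.

Tokens $z$ are independent and identically distributed. Evaluating $x$ on $z$ costs one unit and returns $F(x,z)$, with mean $f(x)$. For neighbors $x,y$, the *switch noise* is
$$\eta=F(y,z)-F(x,z)-\bigl(f(y)-f(x)\bigr).$$

**Algorithm.** A *schedule* consists of batch sizes $b_1,\dots,b_r\ge1$ and integers $\lambda=K_0\ge K_1\ge\dots\ge K_r=1$. A generation with parent $x$ runs as follows.

1. Draw $\lambda$ independent mutations of $x$. Discard repetitions and copies of $x$, and call the remaining set $S_0$.
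2. For $i=1,\dots,r-1$, evaluate $S_{i-1}$ on a common minibatch of $b_i$ fresh tokens. Let $S_i$ consist of the $\min\{K_i,|S_{i-1}|\}$ candidates with the highest averages.
3. Evaluate $S_{r-1}\cup\{x\}$ on $b_r$ fresh tokens. The candidate with the highest average *wins* and becomes the parent. Put $S_r=\{y\}$ if an offspring $y$ wins, and $S_r=\emptyset$ otherwise.

This is the selection procedure of EvoPress with duplicates removed. The *cost* of a run is the number of token evaluations until the parent equals $x^*$.

**Design Considerations.** For the lower bounds we give the algorithm more freedom. An *$r$-step tuning* chooses the following anew in each generation:

- a schedule with at most $r$ steps and any $\lambda$;
- a distribution on $h\in\{0,\dots,s\}$, where a mutation draws $h$ and returns a uniform configuration at switch distance $h$ from the parent.

These choices may depend on the whole past and on $d(x)$. Self-adjusting population sizes are therefore covered. With $s=3$, so is the default mutation of EvoPress.

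A *generalized $r$-step tuning* may also replace the ranking by averages. It may pick the prescribed number of survivors, and the winner, by any randomized rule that commutes with permutations of the layers. The rule may use all per-token values computed so far in the generation, as well as the parent's values on those tokens.

**Convergence.** Our first theorem concerns power-law noise.

**Theorem 3.1 (Heavy tails).** *Fix $\alpha>2$ and $\Delta,c_1,c_2,c_3>0$. The following hold for all $r\ge1$, with constants independent of $r$.*

*(a) Let $\xi$ be centered, with a continuous distribution function, and suppose that for all $u\ge0$,*
$$c_1(1+u)^{-\alpha}\le \mathbb P[\xi>u]\le\mathbb P[|\xi|>u]\le c_2(1+u)^{-\alpha}.$$
*Let $F(x,z)=\Delta\langle x^*,x\rangle+\xi_{x,z}$, where the $\xi_{x,z}$ are independent copies of $\xi$. From every non-optimal start, every $r$-step tuning has expected cost*
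$$\Omega\bigl(N^{1+1/(\alpha^r-1)}\bigr).$$

*(b) There is a fixed schedule with single switches, $\lambda=\lfloor n/\ln n\rfloor$ and at most $r$ steps that has the following property. Suppose that $f$ has margin $\Delta$ and that every switch noise satisfies $\mathbb P[|\eta|>u]\le c_3(1+u)^{-\alpha}$ for all $u\ge0$. Then, from every start, the expected number of generations is $O(N/\lambda)$ and the expected cost is*
$$O\bigl(N^{1+1/(\alpha^r-1)}\bigr).$$

For example, $\xi$ may follow Student's $t$-distribution with $\alpha$ degrees of freedom. The second theorem allows arbitrary symmetric rules.

**Theorem 3.2 (Gaussian noise and robust scores).** *Let $H=\sigma^2/\Delta^2$ satisfy $1\le H\le n^{O(1)}$. The following hold for all $r\ge1$, with constants independent of $r$ and $H$.*

*(a) Let $F(x,z)=\langle\Delta x^*+g_z,x\rangle$ with $g_z\sim\mathcal N(0,\frac{\sigma^2}{2}I_n)$. From every non-optimal start, every generalized $r$-step tuning has expected cost*
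$$\Omega\bigl(HN\log^{(r)}N\bigr).$$

*(b) Suppose that $f$ has margin $\Delta$ and that every switch noise is sub-Gaussian with variance proxy $\sigma^2$. A fixed schedule with single switches, $\lambda=\lfloor n/\ln n\rfloor$ and at most $r$ steps takes $O(N/\lambda)$ expected generations from every start, at expected cost*
$$O\bigl(HN\log^{(r)}N\bigr).$$
*If each offspring is scored by a median of means of its per-token differences to the parent, it suffices that every switch noise has variance at most $\sigma^2$.*

In each theorem, the instance in (a) satisfies the assumptions of (b), for a suitable $c_3$ in the first case.

**Discussion.** The lower bounds are proved in Appendix A, and the upper bounds in Appendices B and C.

The exponent in Theorem 3.1 arises as follows. Near the optimum, about one offspring in $N$ is useful. Selection must make up for this factor $N$, since otherwise harmful offspring win more often than useful ones. Because of outliers, a step with $b$ tokens can favor a useful offspring by a factor of only about $b^{\alpha-1}$.

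Suppose that we can afford $L$ tokens per initial offspring in each step. The first step can then thin the pool by a factor $L^{\alpha-1}$. This pays for batches of size $L^\alpha$ in the second step, $L^{\alpha^2}$ in the third, and so on. The total factor is $L^{\alpha^r-1}$, and it must reach $N$.

## 4 Applications

The theorems bear on three design decisions. All statements concern the worst case in the model of Section 3.

### 4.1 Application 1: The Number of Steps

Under the heavy tails of Theorem 3.1, cost $O(N)$ is attainable if and only if $r\ge\log_\alpha\ln N-O(1)$. Under Gaussian noise, cost $O(HN)$ is attainable if and only if $r\ge\log^*N-O(1)$. Here $\log^*N$ is the least $r$ with $\log^{(r)}N=1$.

The largest possible saving over single-step selection is therefore $\Theta(N^{1/(\alpha-1)})$ in the first case, but only $\Theta(\log N)$ in the second.

### 4.2 Application 2: The Token Schedule

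For fixed $r$, our optimal heavy-tailed schedule has $b_{i+1}=\Theta(b_i^\alpha)$. It spends the same number of tokens in every step, up to constants. The schedule that Sieberling et al. use for unstructured sparsity is balanced in this sense. Leaving the parent aside, its three steps cost
$$64\cdot2048=8\cdot16384=2\cdot65536.$$

### 4.3 Application 3: The Score

No tuning with a constant number of steps removes the polynomial overhead in Theorem 3.1, but a robust score does. For two steps and tail index 3, medians of means reduce the cost from $\Theta(n^{9/4})$ to $O(n^2\log\log n)$. By Theorem 3.2(a), no symmetric two-step rule improves on this over the class of finite-variance noise.

## 5 Conclusion

We have determined the worst-case token cost of multi-step selection for every number of steps, under power-law and under Gaussian noise. The results assume two levels and independent tokens, and we have not measured the noise tails of actual language models.

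The heavy-tailed instance uses noise that is independent across configurations. We do not know whether the same lower bound holds when every token induces a linear function, as it does in our Gaussian instance. Methods that accumulate layer statistics across generations to guide mutation or selection lie outside both lower bounds.

## Impact Statement

This work is theoretical. It may help to reduce the computation spent on compressing models.

## A Proofs of the Lower Bounds

### A.1 A Warm-Up Argument for a Single Generation

We first reduce both lower bounds to an inequality about one generation. Condition on the past and on the hyperparameters chosen for this generation. Let the parent $x$ have $d(x)=j\ge1$. Write $q$ for the probability that $d$ decreases and $\beta$ for the probability that it increases. Put
$$m_i=\mathbb E|S_i|,\qquad C=\sum_i b_i\,m_{i-1}.$$

The expected cost of the generation is at least $C$, and $C\ge m_0\ge q$. Before the last step we have $|S_i|=\min\{K_i,|S_0|\}$, so the quantities $m_{i-1}$ in this sum do not depend on the fitness.

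**Lemma A.1.** *Let $T\ge1$. Suppose that every permitted generation with $1\le j\le\log_2T$ satisfies*
$$q\le2^{-s-1}\beta+j^4C/T.\tag{1}$$
*Then the expected cost from every non-optimal start is at least $2^{-s}T/42$.*

*Proof.* Define $\Phi(j)=2^{-s}T(1-2^{-j})/21$. A generation lowers $d$ by at most $s$, and any increase of $d$ is at least one. The expected decrease of $\Phi$ is therefore at most
$$\frac{T2^{-j}}{21}\bigl(q-2^{-s-1}\beta\bigr).$$
For $j\le\log_2T$, this is at most $C$ by (1), because $j^42^{-j}\le21$. For larger $j$, it is at most $q\le C$.

Let $d_t$ be the distance after $t$ generations, with the run stopped at the optimum. Summing over generations shows that the expected cost is at least $\Phi(d_0)-\mathbb E\Phi(d_t)$ for every $t$.

Each generation costs at least one unit. If the expected cost is finite, the run thus ends almost surely, and $\mathbb E\Phi(d_t)\to0$ by bounded convergence. Finally, $\Phi(d_0)\ge\Phi(1)=2^{-s}T/42$. ∎

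We only use $T\le n^{O(1)}$, so from now on $j=O(\log n)$. Call a position *wrong* if $x$ and $x^*$ differ there. There are $j$ wrong zeros and $j$ wrong ones. For $1\le h\le s$, let $U_h$ be the set of configurations at switch distance $h$ from $x$, and put
$$G_h=\{y\in U_h:d(y)<j\},\qquad B_h=\{y\in U_h:d(y)=j+h\}.$$

A member of $G_h$ flips more than $h$ wrong positions, so it flips a wrong zero and a wrong one. Hence $|G_h|/|U_h|\le h^2j^2/N$. The set $B_h$ consists of the members of $U_h$ that flip no wrong position. Hence $|B_h|/|U_h|\ge1-hj/k-hj/(n-k)\ge1/2$. It follows that
$$\sum_{h=1}^s\frac{|G_h|}{|B_h|}\le\Gamma:=\frac{2s^3j^2}{N}.\tag{2}$$

### A.2 The Main Argument for Heavy Tails

Consider the instance of Theorem 3.1(a). Ties have probability zero. The first lemma limits how much a bounded fitness advantage helps a candidate to pass a threshold. It is a version of the classical one-big-jump principle that is uniform in the threshold.

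**Lemma A.2.** *For each $D>0$ there is a constant $a\ge1$ such that the average $X_b$ of $b$ independent copies of $\xi$ satisfies*
$$\mathbb P[X_b>t-D]\le(ab)^{\alpha-1}\,\mathbb P[X_b>t]\qquad\text{for all }b\ge1,\ t\in\mathbb R.$$

*Proof.* Put $\Sigma=bX_b$, $\tau=bt$ and $v=bD$. Call a summand *large* if it exceeds $v$.

**Case 1: some summand is large.** For every real $u$ we have $\max\{u,v\}\le2\max\{u-v,v\}$. The tail assumption gives
$$\mathbb P[\xi>u-v\mid\xi>v]\le\frac{2^\alpha c_2}{c_1}\,\mathbb P[\xi>u\mid\xi>v].$$
Condition on the set of large summands, and on the values of all summands except the first large one. Applying the inequality to that summand yields
$$\mathbb P[\Sigma>\tau-v,\text{ some summand is large}]\le\frac{2^\alpha c_2}{c_1}\,\mathbb P[\Sigma>\tau].$$

**Case 2: no summand is large.** Let $E_i$ be the event that the summands other than $\xi_i$ are not large and have sum greater than $\tau-2v$. If no summand is large and $\Sigma>\tau-v$, then $E_1$ occurs. The $b$ events $E_i\cap\{\xi_i>2v\}$ are disjoint, and each implies $\Sigma>\tau$. By independence,
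$$\mathbb P[E_1]\le\frac{\mathbb P[\Sigma>\tau]}{b\,\mathbb P[\xi>2v]}\le\frac{(1+2D)^\alpha}{c_1}\,b^{\alpha-1}\,\mathbb P[\Sigma>\tau].$$

Adding the two bounds proves the lemma. ∎

Take $D=2s\Delta$. For $y\in G_h$, let $\mathbb P^y$ be the law of the generation after lowering $f(y)$ to $f(x)-h\Delta$, the common fitness of $B_h$. All other fitness values and all hyperparameters stay fixed. The value $f(y)$ drops by at most $D$.

**Lemma A.3.** *For every $i\ge0$ up to the last step,*
$$\mathbb P[y\in S_i]\le\mathbb P^y[y\in S_i]\prod_{l=1}^i(ab_l)^{\alpha-1}.$$

*Proof.* Condition on a set $S_0$ that contains $y$, and on the noise of all other configurations in all steps. Whenever $y$ survives step $l$, its fellow survivors are the best $K_l-1$ other candidates, or all of them if there are fewer. Their identity does not depend on the score of $y$.

By induction, the conditioning therefore fixes thresholds $\theta_1,\theta_2,\ldots\in[-\infty,\infty)$ with the following property: $y\in S_i$ exactly when its average exceeds $\theta_l$ in each step $l\le i$. The thresholds are the same under both laws. The averages of $y$ in different steps are independent, so we can apply Lemma A.2 to each of them. ∎

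Lowering $f(y)$ also changes which other candidates survive. The next lemma controls this effect.

**Lemma A.4.** *Under $\mathbb P^y$, the winner has fitness below $f(x)$ with probability at most $\beta+q$.*

*Proof.* The noise is independent and identically distributed across candidates and fresh in every step. We may thus regard a pool as a multiset of fitness values. We couple the two runs, starting from the same $S_0$, so that the following invariant holds:

*The two pools are equal, or they differ in one entry and the larger of the two differing values exceeds $f(x)$.*

This is true initially. In each step, give the same noise to matching entries, and also to the two differing entries. In the last step, the parent is one more matching entry. Equal pools stay equal. For unequal pools, if the smaller differing entry survives, then so does the larger one. This leaves three cases.

- Both survive. The other survivors agree, and the differing pair is unchanged.
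- Neither survives. The new pools are equal.
- Only the larger survives. In the other run, its place is taken by one additional common entry. The new pools differ in at most this pair, which still contains a value above $f(x)$.

So the invariant also holds for the two winners. If the winner under $\mathbb P^y$ has fitness below $f(x)$, then the winner under $\mathbb P$ has either the same fitness or fitness above $f(x)$. Since $f=\Delta(n-k-d)$, the distance $d$ changes under $\mathbb P$ in both cases. This has probability $\beta+q$. ∎

**Proof of Theorem 3.1(a).** Under $\mathbb P^y$, the members of $B_h\cup\{y\}$ have equal fitness and equal sampling probability, so they are exchangeable. For $i$ before the last step, and using Lemma A.4 for the last step, we get
$$\mathbb P^y[y\in S_i]\le\frac{m_i}{|B_h|},\qquad\mathbb P^y[y\text{ wins}]\le\frac{\beta+q}{|B_h|}.$$
Apply Lemma A.3, sum over all $h$ and $y\in G_h$, and use (2). This gives
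$$q\le\Gamma\,m_{i-1}\prod_{l<i}(ab_l)^{\alpha-1}\quad\text{for every step }i,\tag{3}$$
$$q\le\Gamma\,(\beta+q)\prod_{l}(ab_l)^{\alpha-1}.\tag{4}$$

Put $\theta=2^{-s-2}$, $e_r=1/(\alpha^r-1)\le1$ and $L=(\theta/\Gamma)^{e_r}$. Since $\Gamma=o(1)$, we have $L\ge1$.

**Case 1: $ab_i\le L^{\alpha^{i-1}}$ in every step.** There are at most $r$ steps, so the product in (4) is at most $L^{\alpha^r-1}=\theta/\Gamma$. Hence $q\le\theta(\beta+q)$, which implies $q\le2^{-s-1}\beta$.

**Case 2: some step has $ab_i>L^{\alpha^{i-1}}$.** Take the first such $i$. The product in (3) is at most $L^{\alpha^{i-1}-1}\le ab_i/L$. Hence
$$q\le\frac{a\Gamma C}{L}=a\theta\Bigl(\frac\Gamma\theta\Bigr)^{1+e_r}C\le\frac{4as^6}{\theta}\cdot\frac{j^4C}{N^{1+e_r}}.$$

In both cases, (1) holds with $T=\theta N^{1+e_r}/(4as^6)$. Lemma A.1 completes the proof. ∎

### A.3 The Main Argument for Gaussian Noise

Consider the instance of Theorem 3.2(a). Let $\mathbb P^0$ be the law of the generation when the mean weight vector $\Delta x^*$ is replaced by $\Delta x$, with the hyperparameters and the rule held fixed. This law is invariant under the permutations of layers that fix $x$. These permutations act transitively on each $U_h$.

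The two mean vectors have squared distance $2j\Delta^2$. Define
$$a_i=\frac{4jb_i}{H},\qquad Q_i=\prod_{l\le i}2e^{a_l},\qquad\hat C=\sum_ia_im_{i-1}=\frac{4jC}{H}.$$
The next lemma is a change of measure that charges a candidate only for the steps in which it takes part.

**Lemma A.5.** *Let $(P,P')$ be $(\mathbb P,\mathbb P^0)$ or $(\mathbb P^0,\mathbb P)$. For a configuration $y$, put $c_{P'}(y)=\sum_la_lP'[y\in S_{l-1}]$. For every $i\ge0$ up to the last step and every $L\ge1$,*
$$P[y\in S_i]\le LQ_i\,P'[y\in S_i]+c_{P'}(y)/L,\tag{5}$$
$$P[y\in S_i]\le2P'[y\in S_i]+c_{P'}(y).\tag{6}$$

*Proof.* For $i=0$ the two probabilities agree, so let $i\ge1$. Expectations are taken under $P'$. Write $p_l=P'[y\in S_l]$ and $c=c_{P'}(y)$.

The likelihood ratio $dP/dP'$ of the weight vectors drawn in step $l$ is $\Lambda_l=\exp(\sqrt{a_l}Z_l-a_l/2)$, where $Z_l$ is standard normal and independent of the past. Let $M_i$ be the product of the $\Lambda_l$ over those $l\le i$ with $y\in S_{l-1}$. This is a martingale with mean one. On the event $y\in S_i$ it is the full likelihood ratio of the first $i$ steps, so
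$$P[y\in S_i]=\mathbb E[M_i\mathbf 1_{y\in S_i}].$$

Let $V_l=\mathbb E(M_l-1)^2$. Using $\mathbb E\Lambda_l^2=e^{a_l}$ and $M^2\le2+2(M-1)^2$, we obtain
$$V_l-V_{l-1}=(e^{a_l}-1)\,\mathbb E[M_{l-1}^2\mathbf 1_{y\in S_{l-1}}]\le2(e^{a_l}-1)(p_{l-1}+V_{l-1}).$$
Since $e^u-1\le ue^u$, this gives $V_l\le2e^{a_l}(V_{l-1}+a_lp_{l-1})$, and hence $V_i\le Q_ic$. By the Cauchy–Schwarz and AM–GM inequalities,
$$P[y\in S_i]\le p_i+\sqrt{p_iQ_ic}\le(1+LQ_i/4)\,p_i+c/L.$$
This proves (5), because $LQ_i\ge2$.

For (6), the inequality $\sqrt M\ge1+\frac12\ln M$ gives
$$\mathbb E(\sqrt{M_i}-1)^2=2-2\,\mathbb E\sqrt{M_i}\le-\mathbb E\ln M_i\le c/2.$$
Now use $M_i\le2+2(\sqrt{M_i}-1)^2$. ∎

**Proof of Theorem 3.2(a).** Under either law, the values $c_{P'}(y)$ sum to $\hat C$. For $y\in U_h$ and $i$ before the last step, symmetry gives
$$\mathbb P^0[y\in S_i]\le m_i/|B_h|,\qquad c_{\mathbb P^0}(y)\le\hat C/|B_h|.\tag{7}$$
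Moreover, $\mathbb P^0[y\text{ wins}]$ has the same value $\pi_h$ for all $y\in U_h$.

Put $R=N^{1/4}$ and $L=\frac16\log^{(r)}R$. The function $\ell(u)=\max\{1,\ln u\}$ satisfies $\ell(N^{1/4})\ge\ell(N)/4$ and $\ell(u/4)\ge\ell(u)/4$. Hence $L\ge\frac1{24}\log^{(r)}N$. We claim that
$$q\le\Gamma\bigl(R^3\beta+3\hat C/L\bigr).\tag{8}$$

**Case 1: $L<1$.** Summing (6) over $B_h$ with $(P,P')=(\mathbb P^0,\mathbb P)$ gives $|B_h|\pi_h\le2\beta+\hat C$. Now apply (6) in the other direction to each $y\in G_h$. With (7) and (2), we get $q\le\Gamma(4\beta+3\hat C)$, which implies (8).

In the remaining cases $L\ge1$. Define thresholds
$$t_1=L,\qquad t_{i+1}=L^2\prod_{l\le i}2e^{t_l}.$$
They increase and satisfy $t_{i+1}\le2t_i^2e^{t_i}$, so $6t_{i+1}\le e^{6t_i}$. Since $\log^{(r)}R=6L>1$, exponentiating $6L$ a total of $r$ times gives $R$. Therefore $t_{r+1}\le R$.

**Case 2: $L\ge1$ and some step has $a_i>t_i$.** Take the first such $i$. If $i=1$, then $q\le\Gamma m_0\le\Gamma\hat C/L$. Otherwise $LQ_{i-1}\le t_i/L\le a_i/L$. Then (5), (7) and (2) give
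$$q\le\Gamma\bigl(LQ_{i-1}m_{i-1}+\hat C/L\bigr)\le2\Gamma\hat C/L.$$

**Case 3: $L\ge1$ and $a_i\le t_i$ in every step.** At the last step, $LQ_i\le t_{r+1}\le R$. Sum (5) over $B_h$, with $(P,P')=(\mathbb P^0,\mathbb P)$ and with $LR$ in place of $L$. This gives
$$|B_h|\pi_h\le R^2\beta+\frac{\hat C}{LR}.$$
For $y\in G_h$, applying (5) in the other direction yields
$$\mathbb P[y\text{ wins}]\le R\pi_h+\frac{\hat C}{L|B_h|}\le\frac{R^3\beta+2\hat C/L}{|B_h|}.$$
Summing with (2) proves (8).

Finally, $\Gamma R^3=O(j^2N^{-1/4})\le2^{-s-1}$ for large $n$, and
$$\frac{3\Gamma\hat C}{L}=O\Bigl(\frac{j^3C}{HN\log^{(r)}N}\Bigr).$$
Thus (1) holds for some $T=\Theta(HN\log^{(r)}N)$, and Lemma A.1 applies. ∎

## B Convergence Proof under Noise

In this section $f$ has margin $\Delta$, and each mutation is one uniform switch. Let $d(x)=j\ge1$. Call a neighbor of $x$ *good*, *neutral* or *bad* if its distance to $x^*$ is $j-1$, $j$ or $j+1$, respectively. There are $j^2$ good neighbors and $j(n-2j)$ neutral ones. Put
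$$\delta_j=\frac nj+\frac{N}{\lambda j^2}.$$

### B.1 A Warm-Up Argument for Exact Fitness

As Sieberling et al. point out, a good offspring can lose to another offspring even without noise. The following lemma shows that a good offspring is often ahead by a full margin.

**Lemma B.1.** *With probability at least $1/\delta_j$, some good offspring exceeds the parent and all offspring that are not good by at least $\Delta$ in true fitness.*

*Proof.* If $n=2j$, all neighbors are good and the claim is immediate. Otherwise put $u=j(n-j)/N$ and $p=j/(n-j)$. Generate each offspring in two stages.

First draw a *proposal*. It is a uniform neutral neighbor with probability $u$, and a uniform bad neighbor otherwise. A neutral proposal flips one wrong and one correct position. Independently with probability $p$, *upgrade* it: replace the correct position by a uniform wrong position that carries the same bit in $x$.

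By symmetry, an upgraded proposal is a uniform good neighbor. Since $up=j^2/N$ and $u(1-p)=j(n-2j)/N$, the resulting offspring is a uniform neighbor.

An upgrade is itself a switch that lowers $d$, so it gains at least $\Delta$. Suppose that a neutral proposal exists and that the fittest one, with ties broken by index, is upgraded. The result exceeds every neutral offspring by at least $\Delta$. Being good, it also exceeds the parent and every bad offspring by at least $\Delta$. This event has probability
$$p\bigl(1-(1-u)^\lambda\bigr)\ge\frac{p\lambda u}{1+\lambda u}=\Bigl(\frac{n-j}{j}+\frac{N}{\lambda j^2}\Bigr)^{-1}\ge\frac1{\delta_j}.\qquad∎$$

### B.2 The Main Argument

We view the score of an offspring $y$ as an estimate of $f(y)-f(x)$, and give the parent score zero. For averages this changes no decision, because it subtracts the same number from all candidates. Call a score in step $i$ *inaccurate* if its error is at least $2^{-i-1}\Delta$ in absolute value. Let $\varepsilon_i$ bound the probability of this event for all neighbors $x,y$.

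**Lemma B.2.** *Let $\lambda=\lfloor n/\ln n\rfloor$, and suppose that*
$$K_{i-1}\varepsilon_i\le2^{-i-2}K_i\quad(1\le i\le r),\qquad K_{r-1}\varepsilon_r\le\frac{\lambda}{8N}.\tag{9}$$
*Then the expected number of generations is $O(N/\lambda)$.*

*Proof.* Let $y_i$ be a member of $S_{i-1}$ of highest true fitness, chosen before the tokens of step $i$ are drawn. Call step $i$ *sound* if the score of $y_i$ is accurate and fewer than $K_i$ scores are inaccurate. By Markov's inequality, given the past, the step is unsound with probability at most
$$\varepsilon_i+K_{i-1}\varepsilon_i/K_i\le2^{-i-1}.$$
Given $S_0$, all steps are therefore sound with probability at least $1/2$.

In a sound step, either $y_i$ survives, or $K_i$ survivors score at least as high as $y_i$. In the second case one of them has an accurate score. Either way, some survivor has true fitness greater than $f(y_i)-2^{-i}\Delta$. In the last step this applies to the winner, since the parent's score is exact.

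If all steps are sound, the winner thus has fitness greater than $f(y_1)-\Delta$. On the event of Lemma B.1, such a winner must be good. Hence $d$ decreases with probability $q\ge1/(2\delta_j)$.

A bad offspring can beat the parent only if its last score is inaccurate. Hence $d$ increases with probability $\beta\le\lambda/(8N)$. For large $n$ we also have $\delta_{j+1}\le\delta_1\le2N/\lambda$. The potential $\Psi(j)=\sum_{l\le j}\delta_l$ therefore decreases in expectation by
$$q\delta_j-\beta\delta_{j+1}\ge\tfrac12-\tfrac14=\tfrac14.$$

The additive drift theorem (He and Yao, 2004) states that a non-negative potential on a finite state space, whose expected decrease is at least $\rho>0$ whenever it is positive, reaches zero in expected time at most its initial value divided by $\rho$. This gives $4\Psi(k)=O(n\log n+N/\lambda)=O(N/\lambda)$ generations. ∎

## C Hyperparameter Setting

It remains to satisfy (9) cheaply. Let $\lambda=\lfloor n/\ln n\rfloor$. A generation costs at most $\sum_i(K_{i-1}+1)b_i$, even if the parent is evaluated in every step.

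### C.1 Heavy Tails

We use the inequality of Fuk and Nagaev (1971). If $\eta_1,\dots,\eta_b$ are independent copies of a centered variable $\eta$ with variance at most $v$, then for all $u,w>0$,
$$\mathbb P\Bigl[\sum_{l=1}^b\eta_l\ge u\Bigr]\le b\,\mathbb P[\eta>w]+\Bigl(\frac{ebv}{uw}\Bigr)^{u/w}.$$

**Proof of Theorem 3.1(b).** Since $\alpha>2$, the variance of the switch noise is bounded by a constant. Apply the inequality to $\eta$ and $-\eta$ with $u=2^{-i-1}\Delta b_i$ and $w=u/\alpha$. This shows that we may take
$$\varepsilon_i=A^ib_i^{1-\alpha}$$
for a constant $A\ge1$ that depends only on $\alpha$, $\Delta$ and $c_3$.

Put $L=N^{1/(\alpha^r-1)}$. If $L<2$, replace $r$ by the largest value for which $L\ge2$. The new $L$ is less than $2^{\alpha+1}$, because $(\alpha^{r+1}-1)/(\alpha^r-1)\le\alpha+1$. So this affects the claimed bound only by a constant factor. In all cases we now have $r=O(\log\log N)$.

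With $B=32A$, define
$$t_i=L^{\alpha^{i-1}},\qquad\nu_i=\frac{\lambda L}{(2B)^i\,t_{i+1}},\qquad K_i=\lceil\nu_i\rceil,\qquad b_i=\lceil B^{i+1}t_i\rceil.$$
The $\nu_i$ decrease, and $K_0=\lambda$. Since $t_{r+1}=LN$, we have $\nu_r\le\lambda/N$ and $K_r=1$. Moreover, for large $n$,
$$\nu_{r-1}\ge\frac{\lambda}{(2B)^rN^{1/\alpha}}\ge1,$$
because $(2B)^r$ is polylogarithmic in $n$ and $2/\alpha<1$. Hence $K_i\le2\nu_i$ for all $i<r$.

Using $\nu_{i-1}=2Bt_i^{\alpha-1}\nu_i$ and $\alpha-1\ge1$, we obtain
$$K_{i-1}\varepsilon_i\le2\nu_{i-1}A^iB^{-i-1}t_i^{1-\alpha}=4\cdot32^{-i}\nu_i\le2^{-i-2}\nu_i.$$
This gives both conditions in (9). A generation costs at most
$$\sum_i3\nu_{i-1}\cdot2B^{i+1}t_i=6B^2\lambda L\sum_i2^{1-i}\le12B^2\lambda L.$$
By Lemma B.2, the expected total cost is $O(NL)$. ∎

### C.2 Light Tails and Robust Scores

**Proof of Theorem 3.2(b).** In both settings, inaccuracy probability $\varepsilon_i$ can be achieved with
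$$b_i=O\bigl(4^iH\ln(2/\varepsilon_i)\bigr).$$
For sub-Gaussian averages this is the Chernoff bound. For the median of means, use an odd number $m$ of blocks with $\lceil4^{i+2}H\rceil$ tokens each. By Chebyshev's inequality, a block mean is inaccurate with probability at most $1/4$. By Hoeffding's inequality, the median is then inaccurate with probability at most $e^{-m/8}$.

Let $\ell_0=N$ and $\ell_{i+1}=\ln\ell_i$. If necessary, reduce $r$ to the largest value with $\ell_r\ge1$. In that case $\ell_r<e$, so we always have $\ell_r=O(\log^{(r)}N)$ for the original $r$. For $1\le i\le r$, choose
$$K_i=\lceil\lambda/\ell_{r-i}^2\rceil,\qquad\varepsilon_i=2^{-i-2}/\ell_{r-i}^2.$$
The $K_i$ are non-increasing, and $K_r=1$. Both conditions in (9) follow from $K_{i-1}\le\lambda$. The batch sizes are $b_i=O(i\,4^iH\ell_{r-i+1})$.

The first step costs $O(\lambda H\ell_r)$. For $i\ge2$ we have $K_{i-1}\le2\lambda/\ell_{r-i+1}^2$, because $\lambda\ge\ell_1^2$. So step $i$ costs
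$$O\bigl(\lambda H\,i\,4^i/\ell_{r-i+1}\bigr).$$
Here $\ell_{r-i+1}$ is at least the $(i-1)$-fold exponential of $1$. These costs therefore sum to $O(\lambda H)$, uniformly in $r$. By Lemma B.2, the expected total cost is $O(HN\ell_r)=O(HN\log^{(r)}N)$. ∎
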